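# Convex Symmetric Coupled Constraints Generated by Involutions, and the Shape of Their Feasible Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The feasible set {v | g(v,v) ≤ 0} is studied for a coupled constraint g(v,w) that is symmetric and convex in w, but possibly non-convex on the diagonal. We show that every smooth involution of a closed convex set with bounded first and second derivatives becomes, after one unbounded variable is added, the extreme mapping of an explicit function of this kind. Now let Slater's condition hold in every section of the constraint. Then a finite complex has the homotopy type of such a feasible set in some ℝⁿ if and only if it is acyclic mod 2. On a compact domain the same hypotheses make the feasible set a topological ball, which a feedback differential system reaches in finite time.

## 1 Statement of problem

The equilibrium problem with coupled constraints asks for a point v* ∈ Ω₀ such that

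$$v^*\in\operatorname{Argmin}\{\Phi(v^*,w)\mid g(v^*,w)\le 0,\ w\in\Omega_0\}.\tag{1.1}$$

Here Ω₀ ⊂ ℝⁿ is closed and convex and has interior points. The function g is continuous on Ω₀ × Ω₀, convex in w, and symmetric: g(v,w) = g(w,v). A vector constraint can be replaced by the maximum of its components, so we take g to be scalar. All solutions of (1.1) belong to the feasible set

$$D=\{v\in\Omega_0\mid G(v)\le0\},\qquad G(v)=g(v,v),\tag{1.2}$$

and for Φ = 0 they fill it. We use two conditions on the sections of the constraint:

$$\forall v\in\Omega_0\ \ \exists w\in\Omega_0:\quad g(v,w)\le0,\tag{1.3}$$

$$\forall v\in\Omega_0\ \ \exists w\in\Omega_0:\quad g(v,w)<0.\tag{1.4}$$

The first is needed for the extreme mapping in (1.1) to be defined everywhere. The second is Slater's condition in every section.

Symmetric constraints are due to Antipin [1, 2]. His convergence theorem in [1] assumes in addition that G is convex, which makes D convex. We ask what shapes D can take when this assumption is removed and convexity of g in w is kept. The answer depends on whether the domain is bounded.

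| Domain | Under (1.3) | Under (1.4) |
|---|---|---|
| Compact | D is a decreasing intersection of topological balls | D is a topological ball |
| Unbounded | D can be X × (a ray) for any closed set X ⊂ ℝˡ | D is acyclic mod 2, and every finite complex with this property occurs up to homotopy |

A space is called *acyclic mod 2* if its singular homology with coefficients ℤ/2 is that of a point. Such a space is non-empty and path connected, but need not be simply connected.

The restrictions in the table follow quickly from classical tools (Sections 2–4). The inequality of Section 2 is of the type that underlies fictitious play in games with identical interests [3], and acyclicity comes from Smith's theorem [4, 5]. Our main result is the construction of Section 5, which yields the converse in the last cell.

Involutions with prescribed fixed sets are known from [6, 7] and, for infinite-dimensional convex sets, from [8]. The graph of an involution is a symmetric set with one-point, hence convex, sections. Problem (1.1) requires more, since this set has to be cut out by a *function* convex in each variable. Aumann and Hart [9] and Tartar [10] showed that the two requirements differ; see also [11] on separation by biaffine functions and [12] on diagonals of separately convex functions. For involutions with bounded first and second derivatives, we prove that one extra variable removes the difference. Exponential weights are a familiar means of convexification [13], but we have not found this statement or its consequences in the literature.

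## 2 Symmetric functions and feedback

By symmetry, g is convex in each of its arguments. Expanding g((1−θ)v+θw, (1−θ)v+θw) in one argument and then in the other, we obtain

**Property 1.** *For v, w ∈ Ω₀ and 0 ≤ θ ≤ 1,*

$$G((1-\theta)v+\theta w)\le(1-\theta)^2G(v)+2\theta(1-\theta)g(v,w)+\theta^2G(w).\tag{2.1}$$

This inequality needs no differentiability. It replaces the identity ∇G(v) = 2∇_w g(v,v) used in [1].

Let (1.4) hold. For each z ∈ Ω₀ choose w_z ∈ int Ω₀ with g(z,w_z) < 0. This inequality persists when z is replaced by nearby points of Ω₀. Take a smooth partition of unity subordinate to the resulting neighbourhoods and to ℝⁿ∖Ω₀, attaching an arbitrary interior point to the last set. Averaging the points w_z and using convexity in w, we get a smooth map

$$u:\mathbb R^n\to\operatorname{int}\Omega_0,\qquad g(v,u(v))<0\quad\forall v\in\Omega_0.\tag{2.2}$$

We use it as a feedback control in the system

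$$\frac{dv}{dt}+v=u(v),\qquad v(0)=v^0\in\Omega_0.\tag{2.3}$$

Integration gives v(t+h) = (1−θ)v(t) + θū, where θ = 1 − e^{−h} and ū is a weighted mean of u(v(s)) over [t, t+h]. In particular ū ∈ int Ω₀, and ū → u(v(t)) as h → 0. Substitution in (2.1) proves the next statement, in which d⁺/dt is the upper right derivative.

**Property 2.** *For as long as a trajectory of (2.3) exists, it lies in int Ω₀ for t > 0 and satisfies*

$$\frac{d^+}{dt}G(v(t))\le 2\big(g(v(t),u(v(t)))-G(v(t))\big).\tag{2.4}$$

## 3 Compact domain

**Theorem 1.** *Let Ω₀ be compact. Under (1.4), the set D is homeomorphic to a closed n-dimensional ball, and there is a time by which all trajectories of (2.3) have entered D for good. Under (1.3), D is the intersection of a decreasing sequence of sets homeomorphic to such a ball.*

**Proof.** Assume (1.4). The map u is bounded, so (2.3) defines a complete flow ψ_t on ℝⁿ. Put γ = −max_{v∈Ω₀} g(v,u(v)) > 0. From (2.4),

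$$G(\psi_tv)+\gamma\le e^{-2t}(G(v)+\gamma),\qquad v\in\Omega_0,\ t\ge0.\tag{3.1}$$

Hence G < 0 on ψ_S(Ω₀) for some S > 0. Moreover, once G ≤ 0 on a trajectory, G < 0 at all later times.

For b ∈ ∂Ω₀ let T(b) be the first time t ≥ 0 at which G(ψ_t b) ≤ 0. Then T(b) < S. The function G(ψ_t b) is positive for 0 ≤ t < T(b) and negative for t > T(b), so T is continuous.

A trajectory that starts in Ω₀ never meets ∂Ω₀ at a positive time. Therefore (b,t) ↦ ψ_t b embeds ∂Ω₀ × [0,S] in Ω₀, and its image N meets ψ_S(Ω₀) exactly in ψ_S(∂Ω₀). Following a point backwards for time S shows that Ω₀ = N ∪ ψ_S(Ω₀).

Define a map on Ω₀ as the identity on ψ_S(Ω₀), and on N by

$$\psi_tb\mapsto\psi_{T(b)+t(1-T(b)/S)}\,b.$$

This is a continuous bijection of the compact set Ω₀ onto D, hence a homeomorphism.

Under (1.3), apply what was proved to the functions g − 1/j, j = 1, 2, …. ∎

Without Slater's condition, D need not be contractible.

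**Example 1.** On Ω₀ = [0,1] × [−1,1] put h(x,y) = x⁸(y − sin(1/x))², with h(0,y) = 0. Then 0 ≤ h ≤ 4, h_yy = 2x⁸, h_xy = O(x⁶) and h_xx = O(x⁴). So h + Ax² is convex for large A. For v = (x,y) and w = (x′,y′), the symmetric function

$$g(v,w)=h(v)h(w)+4A(x-x')^2$$

is convex in each argument. It satisfies (1.3), since every vertical segment of Ω₀ contains a zero of h. Its feasible set {h = 0} is the closed topologist's sine curve, which is not path connected.

## 4 Unbounded domain

If Ω₀ is unbounded, trajectories of (2.3) may go to infinity before they become feasible. A restriction on D still survives. We use Smith's theorem in the following form [4], [5, Ch. III]: *if a manifold, compact or not, is acyclic mod 2, then so is the fixed set of every smooth involution of it.*

**Theorem 2.** *Under (1.4), the set D is acyclic mod 2. It is homotopy equivalent to D° = {v ∈ int Ω₀ | G(v) < 0}.*

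**Proof.** Consider the open set

$$U=\{(v,w)\in\operatorname{int}\Omega_0\times\operatorname{int}\Omega_0\mid g(v,w)<0\}.$$

Moving w along a segment to u(v) deforms U onto the graph of u over int Ω₀. Thus U is contractible. The involution (v,w) ↦ (w,v) preserves U, and its fixed set is a copy of D°. By Smith's theorem, D° is acyclic mod 2.

For v ∈ D put α = −g(v,u(v)) > 0, β = |G(u(v))| and θ(v) = α/(2α+β). For 0 < θ ≤ θ(v), inequality (2.1) gives

$$G(v+\theta(u(v)-v))\le\theta(-\alpha+\theta\beta)<0.\tag{4.1}$$

So the homotopy v + sθ(v)(u(v) − v), 0 ≤ s ≤ 1, preserves both D and D°, and at s = 1 it sends D into D°. The inclusion D° ⊂ D is therefore a homotopy equivalence. ∎

Here condition (1.4) cannot be weakened to (1.3).

**Example 2.** Let X ⊂ ℝˡ be closed, possibly empty. Choose a smooth h ≥ 0 with zero set X and Hessian of norm at most 1. A sum of bump functions with rapidly decreasing coefficients will do. For v = (x,z,y) and w = (x′,z′,y′) in Ω₀ = ℝˡ × ℝ × [1,∞), put

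$$g(v,w)=\max\{zz',\ h(x)+h(x')+|x-x'|^2-zy'-z'y\}.$$

This function is symmetric and convex in w. To check (1.3), take x′ = x. If z > 0, take z′ = 0 and y′ large. If z ≤ 0, take y′ = 1 and z′ large. The feasible set is X × {0} × [1,∞).

## 5 Constraints generated by involutions

Let B ⊂ ℝˡ be a closed convex set with interior points. Let σ: B → B be a smooth map with σ(σ(x)) = x. Suppose that, for some L ≥ 1 and all x ∈ B, ξ ∈ ℝˡ,

$$|\sigma'(x)\xi|\le L|\xi|,\qquad|\sigma''(x)(\xi,\xi)|\le L|\xi|^2.\tag{5.1}$$

Since σ is its own inverse, we also have |σ′(x)ξ| ≥ |ξ|/L. Fix the constants

$$C=2l+2,\qquad k=4L^3(13l+14).$$

We work on Ω₀ = B × ℝ. For v = (x,y) and w = (x′,y′) write

$$r=\tfrac{kL}{2}|x|^2-y,\qquad r'=\tfrac{kL}{2}|x'|^2-y'.$$

Lift σ to the involution of Ω₀ that preserves r:

$$\tau(x,y)=\Big(\sigma(x),\ y+\tfrac{kL}{2}\big(|\sigma(x)|^2-|x|^2\big)\Big).\tag{5.2}$$

Thus τ moves points along a family of paraboloids. Their curvature is of order k. This is large enough to absorb the second derivatives of kσ, and small compared with the convexity of order k² supplied by the function

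$$E(d)=\sum_{i=1}^{l}(\cosh kd_i-1),\qquad d\in\mathbb R^l.$$

Choose also a smooth even function ρ with ρ(0) = ρ′(0) = 0 and 0 ≤ ρ″ ≤ 1, such that ρ″ = 1 on [−5,5] and ρ″ = 0 outside [−6,6]. Then |ρ′| ≤ 6, and ρ > 0 away from zero. Define

$$g_\varepsilon(v,w)=e^{r}E(x'-\sigma(x))+e^{r'}E(x-\sigma(x'))+(e^r+e^{r'})\big(C\rho(r-r')-\varepsilon\big).\tag{5.3}$$

**Theorem 3.** *Let σ satisfy (5.1), and let 0 ≤ ε ≤ 1. The function g_ε is smooth and symmetric on Ω₀ × Ω₀, and its Hessian in each argument is positive definite. Furthermore:*

*(a) g₀ ≥ 0, with equality exactly when w = τ(v). In particular τ(v) = Argmin_w g₀(v,w).*

*(b) For ε > 0 the function g_ε satisfies (1.4), and its feasible set is*

$$D=\{x\in B\mid E(x-\sigma(x))\le\varepsilon\}\times\mathbb R.\tag{5.4}$$

**Proof.** Smoothness and symmetry are evident. The three terms of g₀ are non-negative. They vanish together exactly when x′ = σ(x) and r′ = r, which gives (a). Statement (b) follows from

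$$g_\varepsilon(v,\tau(v))=-2\varepsilon e^r,\qquad g_\varepsilon(v,v)=2e^r\big(E(x-\sigma(x))-\varepsilon\big).$$

It remains to estimate the Hessian. Fix w, let v move along a line with velocity (ξ,η), and denote derivatives along the line by dots. Put p = ṙ. Then

$$\ddot r=kL|\xi|^2,\qquad (e^r)^{\cdot\cdot}=e^r(p^2+kL|\xi|^2).\tag{5.5}$$

The last expression is positive for (ξ,η) ≠ 0, because p = −η when ξ = 0. We treat the three terms of g₀ in turn.

*First term.* Put a_i = k(x′_i − σ_i(x)) and q_i = ȧ_i. From (5.1),

$$|\ddot a_i|\le\ddot r,\qquad\sum_iq_i^2\ge k^2|\xi|^2/L^2.$$

Writing the hyperbolic cosine as a sum of exponentials, we have

$$(e^r\cosh a_i)^{\cdot\cdot}=\tfrac12\sum_\pm e^{r\pm a_i}\big[(p\pm q_i)^2+\ddot r\pm\ddot a_i\big].$$

Both summands are non-negative. Keep the one for which ±a_i ≥ 0, and use (p ± q_i)² ≥ q_i²/2 − p². This gives

$$(e^r\cosh a_i)^{\cdot\cdot}\ge e^r\big(q_i^2/4-p^2/2\big).$$

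Subtracting (5.5) and summing over i, we obtain

$$\big(e^rE(x'-\sigma(x))\big)^{\cdot\cdot}\ge e^r\Big[\Big(\frac{k^2}{4L^2}-lkL\Big)|\xi|^2-2lp^2\Big].\tag{5.6}$$

*Second term.* Here r′ and σ(x′) are constant. Since cosh ≥ 1,

$$\big(e^{r'}E(x-\sigma(x'))\big)^{\cdot\cdot}\ge e^{r'}k^2|\xi|^2.\tag{5.7}$$

*Third term.* Put s = r − r′ and b = (e^r + e^{r′})ρ(s). As a function of r, it satisfies

$$b_r=e^r\rho(s)+(e^r+e^{r'})\rho'(s)\ge-6(e^r+e^{r'}),$$

$$b_{rr}=e^r\big[\rho(s)+2\rho'(s)+(1+e^{-s})\rho''(s)\big].$$

The bracket is at least 1. Indeed, for |s| ≤ 5 it equals

$$\frac{s^2}{2}+2s+1+e^{-s}\ge\frac{s^2}{2}+s+2\ge\frac32.$$

For |s| ≥ 5 it is at least ρ(|s|) − 2ρ′(|s|). This quantity equals 5/2 at |s| = 5 and increases afterwards, since ρ′ − 2ρ″ ≥ 3 on [5,∞). Consequently

$$\ddot b=b_{rr}p^2+b_r\ddot r\ge e^rp^2-6kL(e^r+e^{r'})|\xi|^2.\tag{5.8}$$

Now add (5.6), (5.7) and C times (5.8):

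$$\ddot g_0\ge e^r\Big[(C-2l)p^2+\Big(\frac{k^2}{4L^2}-(l+6C)kL\Big)|\xi|^2\Big]+e^{r'}(k^2-6CkL)|\xi|^2.$$

Our constants satisfy

$$C-2l=2,\qquad\frac{k^2}{4L^2}=(l+6C+2)kL,\qquad k\ge6CL.$$

By (5.5), the right-hand side is therefore at least 2(e^r)¨. Since g_ε = g₀ − ε(e^r + e^{r′}), we conclude that

$$\ddot g_\varepsilon\ge(2-\varepsilon)(e^r)^{\cdot\cdot}>0.$$

The same estimate in w follows by symmetry. ∎

## 6 Realization of feasible sets

We need the converse of Smith's theorem, due to Jones [6], in its smooth form [7]: *a compact parallelizable smooth manifold with boundary that is acyclic mod 2 is diffeomorphic to the fixed set of a smooth involution of a closed Euclidean ball.*

**Theorem 4.** *For a finite simplicial complex X the following are equivalent.*

*(a) X is acyclic mod 2.*

*(b) X is homotopy equivalent to the feasible set of a continuous symmetric constraint that is convex in w and satisfies (1.4) on some closed convex set Ω₀.*

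*(c) Statement (b) holds with Ω₀ = ℝⁿ for some n, and with a smooth scalar g whose Hessian in w is everywhere positive definite.*

**Proof.** Clearly (c) implies (b), and (b) implies (a) by Theorem 2. Assume (a).

A smooth regular neighbourhood F of X in a Euclidean space is compact, parallelizable and homotopy equivalent to X. By the theorem just quoted, F is the fixed set of a smooth involution σ of the unit ball in some ℝˡ.

The boundary of the ball has an invariant collar. By uniqueness of collars, we may conjugate σ by a diffeomorphism so that σ(tz) = tσ(z) for |z| = 1 and t close to 1. Extend σ by this formula to all t > 1. The result is a smooth involution of ℝˡ, homogeneous of degree one outside the ball, so it satisfies (5.1) for some L. Its fixed set F̃ deforms radially onto F.

Apply Theorem 3 with B = ℝˡ and ε = 1/2. Put

$$d(x)=x-\sigma(x),\qquad N=\{x\mid E(d(x))\le1/2\}.$$

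By (5.4), D = N × ℝ. It remains to deform N onto F̃. For this we use the system ẋ = −d(x), whose right-hand side is globally Lipschitz.

Taylor's formula gives

$$x=\sigma(x-d)=\sigma(x)-\sigma'(x)d+R,\qquad|R|\le\tfrac L2|d|^2.$$

Hence σ′(x)d = −d + R, and along trajectories ḋ = −2d + R.

On N we have k²|d|²/2 ≤ E(d) ≤ 1/2. Thus k|d| ≤ 1 and L|d| ≤ 1. For |t| ≤ 1 we may use the bounds

$$t\sinh t\ge t^2,\qquad|\sinh t|\le2|t|,\qquad\cosh t-1\le t^2.$$

They give, on N,

$$\frac{d}{dt}E(d)=\sum_ik\sinh(kd_i)(-2d_i+R_i)\le-2k^2|d|^2+k^2L|d|^3\le-k^2|d|^2\le-E(d).\tag{6.1}$$

So N is forward invariant, and |ẋ(t)| ≤ e^{−t/2}/k for every trajectory starting in N. These trajectories converge uniformly to points of F̃, and the points of F̃ are stationary. The flow therefore defines a deformation retraction of N onto F̃. ∎

For example, let X be a disc attached to a circle by a map of degree 3. This complex is acyclic mod 2, so the theorem gives a feasible set with fundamental group ℤ/3. Such constraints have the following consequences for problem (1.1) and for its differential methods.

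**Theorem 5.** *Let X be a finite complex that is acyclic mod 2 and not contractible. Let g be the constraint on ℝⁿ constructed for it in Theorem 4.*

*(a) For every convex continuously differentiable f with bounded level sets, problem (1.1) with Φ(v,w) = f(w) has at least two solutions.*

*(b) There is no continuous semiflow on ℝⁿ that leaves D° forward invariant and brings every point into D°.*

**Proof.** (a) Suppose v ∈ D is not a solution. Then some w has g(v,w) ≤ 0 and f(w) < f(v). Moving w slightly towards τ(v), and using convexity of f and g, we obtain

$$g(v,w)<0,\qquad\langle\nabla f(v),w-v\rangle<0.\tag{6.2}$$

By (2.1), small steps from v towards w stay in D, so v does not minimize f on D. Thus every minimizer of f on D is a solution, and at least one minimizer v* exists.

Assume that v* is the only solution. By (6.1), the value 1/2 is regular for E(d(x)), so D is a manifold with boundary. Choose a contractible neighbourhood V of v* in D, and choose c > f(v*) with D ∩ {f ≤ c} ⊂ V.

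Repeat the construction of (2.2), using points that satisfy (6.2) on the closed set A = D ∩ {f ≥ c}. For points outside A, use neighbourhoods disjoint from A. The resulting feedback also satisfies ⟨∇f(v), u(v) − v⟩ < 0 on A.

By (2.4), trajectories of (2.3) that start in D remain in D. For each c₁ ≥ c, the compact set D ∩ {f ≤ c₁} is therefore forward invariant, and it is carried into D ∩ {f ≤ c} in bounded time. So every compact subset of D can be contracted within D. All homotopy groups of X vanish, and X is contractible by Whitehead's theorem. This is a contradiction.

(b) Suppose such a semiflow exists. Any map of a sphere into D° extends to a map of a ball into ℝⁿ. Since D° is open and forward invariant, compactness gives a time at which the whole image of the ball lies in D°. During this time the sphere stays in D°. Hence all homotopy groups of D° vanish. This is impossible, because D° is homotopy equivalent to X by Theorem 2. ∎

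In this example the feedback u = τ gives a complete flow, and (2.4) yields G(v(t)) ≤ e^{−2t}G(v⁰) along every trajectory. By (b), some trajectories nevertheless never become strictly feasible. They are necessarily unbounded, since an estimate of the form (3.1) holds along every bounded trajectory.

The extra variable in Theorem 3 cannot in general be omitted or confined to a compact set. Let σ be a smooth involution of a ball whose fixed manifold F is not contractible. Suppose that F, or its product with a cube, were the feasible set of a constraint satisfying (1.3) on a compact domain. This set is a retract of one of its neighbourhoods. By Theorem 1 it would then be a retract of a topological ball, hence contractible.

Theorem 4 describes feasible sets only up to homotopy type and only for finite complexes, and the sets it produces are unbounded. We do not know whether a bounded feasible set in an unbounded domain can be non-contractible under (1.4). We also leave open which decreasing intersections of balls occur in Theorem 1.
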